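# The Price of Not Seeing the Whole Matrix in Phase 2 of a Modified Cholesky Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified Cholesky factorization of Schnabel and Eskow can be run one column at a time, with no pivoting and no preliminary search for the largest off-diagonal magnitude $\xi$. Neither omission affects its *a priori* bound. This paper determines what the omissions cost in the second phase of the factorization, where a zero perturbation is no longer required. We consider all methods that know the diagonal of $A$ and must produce a column of the factor for each column they read. The perturbation is compared with the larger of $-\lambda_1(A)$ and the largest diagonal magnitude. In a prescribed order, the best worst-case ratio is $\Theta(n/\log^3 n)$ if $\xi$ is unknown and $\Theta(\sqrt n)$ if it is known. If pivots may be chosen at random, it is $n^{1/3}$ up to a factor $O(\log^3 n)$, whether or not $\xi$ is known. The Schnabel-Eskow and Gill-Murray-Wright rules have ratio at least $n-1$. The upper bounds use diagonal perturbations, and the lower bounds allow arbitrary symmetric ones. The prescribed-order results extend to sparse matrices. All results assume exact arithmetic.

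## 1 Introduction

A modified Cholesky factorization of a symmetric matrix $A\in R^{n\times n}$ computes $LL^T=A+E$. One of its aims is that, for indefinite $A$, $\|E\|$ should be close to the magnitude of the smallest eigenvalue $\lambda_1(A)$. The best known methods with diagonal $E$ are those of Gill, Murray and Wright [8] (GMW81) and of Schnabel and Eskow [10], revised in [11] (SE99). SE99 runs an ordinary Cholesky factorization (Phase 1) until a lookahead test fails. It then treats the remaining submatrix by a rule based on Gerschgorin's theorem (Phase 2).

Section 6 of [11] points out why this design suits multifrontal codes. GMW81 must inspect all of $A$ beforehand to find $\xi=\max_{i\ne j}|A_{ij}|$. SE99 does not use $\xi$, and its bounds hold without pivoting. Those bounds, however, compare $\|E\|$ with the size of the entries, whereas the experiments compare it with $-\lambda_1(A)$. This suggests a question. *By the second standard, how good can a column-by-column Phase 2 be, and what is lost by giving up $\xi$ and pivoting?*

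Let $\gamma=\max_i|A_{ii}|$ and $\omega(A)=\max\{\gamma,-\lambda_1(A)\}$. For the matrices that SE99 passes to Phase 2, $\omega$ is within a constant factor of $-\lambda_1$, apart from the pivot tolerance. Table 1.1 gives the answer for the model defined in Section 2.

Table 1.1: Best worst-case value of $\|E\|/\omega(A)$ for dense $A$, in expectation for random methods. The methods are not required to return $E=0$ on positive definite matrices.

| | prescribed order | random pivoting allowed |
|---|---|---|
| $\xi$ unknown | $\Theta(n/\log^3 n)$ | $\Omega(n^{1/3})$, $O(n^{1/3}\log^3 n)$ |
| $\xi$ known | $\Theta(\sqrt n)$ | $\Omega(n^{1/3})$, $O(n^{1/3}\log^3 n)$ |

Thus with neither $\xi$ nor pivoting, the Gerschgorin rule can be improved by exactly three logarithmic factors. The single number $\xi$ reduces the ratio to $\sqrt n$, and deterministic pivoting then gives no further gain in order. A random order does better still and does not need $\xi$. For matrices with at most $w$ off-diagonal nonzeros per row, the first column of the table becomes
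$$\Theta(\min\{w/\log^2w,\ n/\log^3w\})\quad\text{and}\quad\Theta(\sqrt w).$$

The closest earlier analyses are the *a priori* bounds of [8, 10, 11] and of the variants developed by Fang and O'Leary [6]. Cheng and Higham [3] bound $\|E\|$ in terms of $-\lambda_1(A)$, but their method modifies a pivoted indefinite factorization and their bound contains the condition number of its triangular factor. We know of no published optimal ratios for the present problem. Competitive analyses do exist for online semidefinite programming [5], where variables may be increased later, and for online factorization in the $\gamma_2$ norm [9]. Borrowed tools are credited where they are used.

Section 2 gives background and states the problem. Section 3 presents an example that explains the order $\sqrt n$. Section 4 gives three algorithms, and Section 5 proves their bounds. Section 6 proves the remaining lower bounds and discusses the scope of the results.

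## 2 Brief Background and Statement of the Problem

Throughout, $\|\cdot\|$ is the $l_2$ norm. It equals the infinity norm for diagonal $E$ and is no larger for symmetric $E$, so all our ratio bounds hold in both norms. We write $A[U]$ for a principal submatrix, $A[U,V]$ for a block, and $J$ for a matrix of ones. Each row of $A\neq0$ has at most $w$ off-diagonal nonzeros, where $2\le w\le n-1$. The dense case is $w=n-1$.

A *column method* is given $n$, $w$, the diagonal of $A$, and possibly $\xi$. At step $j$ it reads column $j$ of $A$ and irrevocably outputs column $j$ of a real lower triangular matrix $L$. Its perturbation is $E=LL^T-A$. Column $j$ of $E$ is therefore fixed at step $j$.

If *pivoting* is allowed, the method chooses which column to read next from what it has already seen, and $L$ is triangular in that order. Methods may use random numbers and any amount of computation. The input is fixed before the random choices are made. The *ratio* of a method is
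$$\sup_A\ \mathbb E\|E\|/\omega(A).$$

Let $H$ be $A$ with its diagonal set to zero, $\eta=-\lambda_1(H)$, and $\xi_i=\max_k|H_{ki}|$. Interlacing applied to $2\times2$ submatrices, together with $\|A-H\|=\gamma$, gives
$$\xi_i\le\xi\le\eta\le2\omega(A).\tag{2.1}$$

To see why $\omega$ suits Phase 2, let $A$ be the submatrix that SE99 passes to that phase and $\alpha$ its largest diagonal entry. Let $\gamma_0\ge\alpha$ be the largest diagonal magnitude of the original matrix, and put $\lambda=-\lambda_1(A)$. With $\mu=0.1$, Phase 1 ends in one of three ways.

1. The entry $\alpha$ is below the tolerance $\bar\tau\gamma_0$.
2. Some diagonal entry is below $-\mu\alpha$. Then $\lambda>\mu\alpha$.
3. The lookahead fails. Then some $2\times2$ principal submatrix has diagonal $\alpha,c$ with $c\le\alpha$, and off-diagonal entry $b$ with $b^2>\alpha(c+\mu\alpha)$. From $(\alpha+\lambda)(c+\lambda)\ge b^2$ we get $\lambda^2+2\alpha\lambda>\mu\alpha^2$, so $\lambda>\alpha/21$.

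Negative diagonal entries have magnitude at most $\lambda$. Hence in every case
$$\omega(A)\le\max\{-21\lambda_1(A),\ \bar\tau\gamma_0\}.$$
When our results are applied to Phase 2, the quantities $\gamma$, $\xi$ and $\lambda_1$ refer to this submatrix.

Apart from tolerances, the Gerschgorin rule gives $\|E\|\le\gamma+w\xi\le(2w+1)\omega$. On $J-I$ of order $w+1$, for which $\omega=1$, it adds $w$ to the first pivot. Its ratio is therefore $\Theta(w)$. GMW81, although it knows $\xi$, adds $\sqrt{n^2-1}$ to the first pivot of $J-I$ of order $n$.

We do not require $E=0$ on safely positive definite matrices, since that is the task of Phase 1. In a prescribed order this requirement would force a ratio of order $n$, even with $\xi$ known. Indeed, take $(I+J)/2$ and change the off-diagonal entries outside the first row and column to $1/8$. The result has $\omega=1$ and is indistinguishable from $(I+J)/2$ at the first step. An unmodified first step leaves $(7I-J)/8$ of order $n-1$, so $\|E\|\ge(n-8)/8$.

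## 3 Motivating Example

Adding $w$ to the diagonal of $J-I$ is wasteful, since adding 1 suffices. A column method, however, cannot know that the unread entries are all ones. If it adds little to the first $\sqrt w$ pivots, halving the unread entries forces it to add far more than $-\lambda_1(A)$ later.

**Theorem 3.1** *Every column method whose order is prescribed, or is chosen deterministically from the data read, has ratio at least $\lfloor\sqrt w\rfloor/10$, even if it knows $\xi$.*

Proof. Let the ratio be $\rho$, and put $k=\lfloor\sqrt w\rfloor$ and $m=w+1-k$. Since $m\ge k^2-k+1$, we have $m\ge k$ and $(k+1)/m\le2/k$.

Let $A^0$ be $J-I$ on $w+1$ indices and zero elsewhere. Let $U$ be the first $k$ of these indices chosen on input $A^0$, and $V$ the other $m$. Obtain $A^1$ from $A^0$ by halving $A^0[V]$. Both matrices have zero diagonal and $\xi=1$, and the method behaves identically on them until $U$ has been processed.

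If $X$ and $Y$ are the sums of the entries of $x$ over $U$ and $V$, then
$$x^TA^1x=\tfrac12(2X+Y)^2-X^2-\|x_U\|^2-\tfrac12\|x_V\|^2.$$
Thus $\omega(A^1)\le k+1$, while $\omega(A^0)=1$.

Let $x$ equal $1/k$ on $U$, $-1/m$ on $V$, and zero elsewhere. Then $x^TA^1x\le-1/2$. On input $A^1$, therefore,
$$\tfrac12\le x^TEx\le\|Ex_U\|(\|x_U\|+2\|x_V\|)+\|E\|\,\|x_V\|^2.$$
The vector $Ex_U$ has the same distribution as on input $A^0$, so $\mathbb E\|Ex_U\|\le\rho\|x_U\|$. Taking expectations gives $1/2\le3\rho/k+\rho(k+1)/m\le5\rho/k$. □

## 4 The Three Algorithms

In each algorithm, "perform step $j$" means adding $\delta_j\ge0$ to the current pivot and computing column $j$ of $L$ in the usual way. Thus $E=\mathrm{diag}(\delta_j)$.

The first algorithm guesses a shift of order $\sqrt w\max\{\gamma,\xi\}$. It monitors the norm of $L_j$, the first $j$ columns of $L$, to detect a bad guess before much harm is done. The number $\nu_j$ may be any estimate with $\nu_j\le\|L_j\|^2\le\nu_j+M$. It is needed only if the two tests before it are passed.

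**Algorithm 4.1 – Prescribed Order, $\xi$ Known**

- $z:=\max\{\gamma,\xi\}$; $t:=z\sqrt{w+1}$; $M:=z(w+1)$; $\delta:=t$
- For $j:=1$ to $n$ do
  - if $\delta=t$ then
    - try step $j$ with $\delta_j=t$
    - if the modified pivot is not positive, or $\|L_j\|_F^2>2nt$, or $\nu_j>2M$, then $\delta:=5M$
  - perform step $j$ with $\delta_j:=\delta$

The other two algorithms add a fixed multiple of a running scale $s_j$. If the first few columns have no off-diagonal nonzeros, we set $s_j=0$ and $\delta_j=\gamma$ for them. These indices are decoupled from the rest and have nonnegative pivots, so we disregard them. All other pivots will be positive.

**Algorithm 4.2 – Prescribed Order, $\xi$ Unknown**

- $p:=\lceil(\log_2w)/8\rceil$; $\rho:=1+16^p+125\min\{n,pw\}/p^3$
- For $j:=1$ to $n$ do
  - $s_j:=$ the least integer power of 4 that is at least $\max\{\xi_1,\dots,\xi_j,\,-\lambda_1(H[\{1,\dots,j\}])\}$
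  - perform step $j$ with $\delta_j:=\gamma+\rho s_j$

For the last algorithm define, for a set $U$ of indices,
$$\eta(U)=\max_{1\le i\le n}\ -\lambda_1(H[U\cup\{i\}]).$$
This is computable from the columns in $U$. It is nondecreasing in $U$, vanishes for $U=\emptyset$, and satisfies $\xi_i\le\eta(U)\le\eta$ for $i\in U$. The absolute constant $C_0\ge1$ is that of Lemma 5.7.

**Algorithm 4.3 – Random Order, $\xi$ Unknown**

- Order the indices uniformly at random; $\rho:=2C_0n^{1/3}\ln^3n$; *fallback* := false
- For $j:=1$ to $n$ do
  - $s_j:=\eta(\{1,\dots,j\})$
  - if *fallback* = false then
    - try step $j$ with $\delta_j=\gamma+\rho s_j$
    - if the modified pivot is not positive, or $\sum_{k\le j}L_{ik}^2>ns_j$ for some $i>j$, then *fallback* := true and $\rho:=n^2+n$
  - perform step $j$ with $\delta_j:=\gamma+\rho s_j$

## 5 Upper Bounds on $\|E\|$

We take the algorithms in turn.

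**Theorem 5.1** *Algorithm 4.1 completes, and $\|E\|\le5\sqrt{w+1}\,\omega(A)$. In the dense case it needs $O(n^{5/2})$ operations beyond a Cholesky factorization, if small singular value decompositions are counted at their usual cost.*

Proof. We have $\|A\|\le M$. If $A+tI$ is positive definite, its Cholesky factor satisfies $\|L\|_F^2\le n(\gamma+t)\le2nt$ and $\|L\|^2\le M+t\le2M$, so no trial step is rejected.

If no trial is rejected, $\|E\|=t\le2\sqrt{w+1}\,\omega$ by (2.1).

Otherwise $-\lambda_1(A)\ge t$. The matrix of accepted columns has squared norm at most $3M$, so the remaining Schur complement is at least $-4MI$. Adding $5MI$ makes it positive definite, and $5M=5\sqrt{w+1}\,t\le5\sqrt{w+1}\,\omega$.

For the cost, feed the columns of $L$ to the Frequent Directions algorithm [7, Theorem 1.1 and Algorithm 3.1]. With parameter $\ell$ it maintains, in $O(n\ell)$ amortized operations per column, a matrix $B$ with $2\ell$ rows such that
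$$0\preceq L_jL_j^T-B^TB\preceq(\|L_j\|_F^2/\ell)I.$$
For $w=n-1$ take $\ell=\lceil2\sqrt n\rceil$, so that $2nt/\ell\le M$. Then $\nu_j=\|BB^T\|$ is a valid estimate. Maintaining $BB^T$ and computing its norm costs $O(n\ell+\ell^3)$ per step. □

Algorithm 4.2 rests on the following lemma. When entries are graded in size, semidefiniteness over each range of $2p$ consecutive scales nearly implies global semidefiniteness. The proof uses a discrete form of the IMS localization formula [4, Chapter 3]. The third power of $p$ comes from letting the partition of unity change fastest at sparsely occupied scales.

**Lemma 5.2** *Let the indices of a symmetric matrix $H$ be partitioned into possibly empty sets $V_g$, $g\in\mathbb Z$, and let $D$ be diagonal with entries $4^g$ on $V_g$. Let $\kappa\ge0$, let $p\ge1$ be an integer, and let $c_g\ge0$ be numbers, not all zero, any $p$ consecutive of which sum to at most $M$. Suppose that*

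*(i) $H[\bigcup_{h\le g}V_h]\succeq-\kappa4^gI$ for all $g$;*

*(ii) $\|H[V_g,V_h]\|\le4^g\sqrt{c_gc_h}$ for all $g<h$.*

*Then $H+(16^p\kappa+125M/p^3)D\succeq0$.*

Proof. Let $\beta=2^{-1/3}$ and $d_g=\sum_h\beta^{|g-h|}c_h>0$. Then $d_h\ge\beta^{|g-h|}d_g$, and any $p$ consecutive $d_g$ sum to at most $M(1+\beta)/(1-\beta)\le9M$. Define angles by
$$\theta_0=0,\qquad\theta_{g+1}-\theta_g=a\,d_g^{-1/2},\qquad a=\tfrac{3\pi}{2}\sqrt{M/p^3}.$$
Convexity of $d^{-1/2}$ gives
$$\theta_{g+p}-\theta_g\ge ap(9M/p)^{-1/2}=\pi/2.\tag{5.1}$$
With $k=|g-h|$ we also have $|\theta_g-\theta_h|\le ak\beta^{-k/2}d_g^{-1/2}$. Since $k^2\beta^k\le11$,
$$\sum_h2^{-k}(\theta_g-\theta_h)^2c_h\le\frac{a^2}{d_g}\sum_hk^2\beta^{2k}c_h\le11a^2.\tag{5.2}$$

For $l\in\mathbb Z$, let $\phi_l(\theta)=\cos(\theta-l\pi/2)$ if $|\theta-l\pi/2|<\pi/2$, and zero otherwise. The vector $\Phi=(\phi_l)_l$ has unit length and moves at unit speed. Hence $\|\Phi(\theta)-\Phi(\theta')\|\le|\theta-\theta'|$.

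Given $x$ with blocks $x_g$, let $x^{(l)}$ have blocks $\phi_l(\theta_g)x_g$. Then
$$x^THx=\sum_l(x^{(l)})^THx^{(l)}+\frac12\sum_{g\ne h}\|\Phi(\theta_g)-\Phi(\theta_h)\|^2\,x_g^TH[V_g,V_h]x_h.\tag{5.3}$$
By (5.1), the levels in the support of $x^{(l)}$ differ by less than $2p$. So (i) gives $(x^{(l)})^THx^{(l)}\ge-16^p\kappa\,(x^{(l)})^TDx^{(l)}$. The first sum in (5.3) is therefore at least $-16^p\kappa\,x^TDx$.

Put $y_g=2^g\|x_g\|$, so that $\sum y_g^2=x^TDx$. By (ii),
$$|x_g^TH[V_g,V_h]x_h|\le2^{-|g-h|}(c_hy_g^2+c_gy_h^2)/2.$$
By (5.2), the second term of (5.3) has magnitude at most $\frac{11}2a^2\,x^TDx\le125Mp^{-3}\,x^TDx$. □

**Theorem 5.3** *Algorithm 4.2 completes and has ratio $O(\min\{w/\log^2w,\ n/\log^3w\})$.*

Proof. The $s_j$ are nondecreasing. With $V_g=\{j:s_j=4^g\}$, condition (i) holds for $\kappa=1$. For $g<h$ the entries of $H[V_g,V_h]$ have magnitude at most $4^g$. Thus (ii) holds with $c_g=|V_g|$ and $M=n$, and also with $c_g=w$ and $M=pw$.

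Lemma 5.2 gives $A+E\succeq H+\rho D\succeq D$. By (2.1), $s_j\le4\eta\le8\omega$, so $\|E\|\le(1+8\rho)\omega$. Finally, $16^p\le16\sqrt w=O(w/p^3)$, so $\rho$ has the stated order. □

The eigenvalues of the leading submatrices can be avoided. We test small submatrices arranged in a combinatorial design, a device related to the averaging arguments of [2].

**Corollary 5.4** *For dense matrices and each integer $2\le q\le\sqrt n$, a deterministic column method in prescribed order attains ratio $O(n/\log^3q)$ without knowing $\xi$, using $O(n^2q^2)$ extra operations. In particular, for fixed $\epsilon>0$, ratio $O(n/\log^3n)$ is attainable with $O(n^{2+\epsilon})$ extra operations.*

Proof. Choose a prime $P$ with $\lceil n/q\rceil\le P\le2\lceil n/q\rceil$, so that $P\ge q$. Write $j-1=gP+r$ with $0\le g<q$ and $0\le r<P$. For residues $a,b$, call the set of indices with $r\equiv a+bg\pmod P$ a line. Each line has at most $q$ indices, and each index lies on $P$ lines. Two indices share exactly one line if their values of $g$ differ, and none otherwise.

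At step $j$, raise the current scale $s$, if necessary, to the least power of 4 that is at least $\xi_j$. For each line $U$ through $j$, multiply $s$ by 4 until $H[U\cap\{1,\dots,j\}]+sI$ is positive definite. Call the result $s_j$. A failed test implies $s\le\eta$, so $s_j\le4\eta$.

The matrix $H[\{1,\dots,j\}]$ is the sum of its line submatrices and a remainder with at most $P-1$ nonzeros per row, each of magnitude at most $s_j$. Hence (i) holds with $\kappa=2P-1$. Take $p=\lceil(\log_2q)/8\rceil$ and
$$\rho=1+16^p\kappa+125n/p^3=O(n/\log^3q),$$
and argue as in Theorem 5.3.

No test fails once $s\ge q\max_{k\le j}\xi_k$. Each step therefore makes $P+O(\log q)$ tests, each costing $O(q^3)$. □

We turn to Algorithm 4.3. Generate its order by sorting independent uniform numbers $u_i\in[0,1]$. Keeping the original labels, put $U_t=\{i:u_i\le t\}$, so that $s_i=\eta(U_{u_i})$. Let $\sigma(t)$ be the smallest median of $\eta(U_t)$. It is nondecreasing, and $\sigma(1)=\eta$.

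The next lemma shows that a sample detects a proportional share of the negative curvature, except what is confined to a small exceptional block. Sampling a negative eigenvector is an idea from semidefiniteness testing [1].

**Lemma 5.5** *For $0<t\le1$, let $R_t=\{i:\xi_i>\sigma(t)\}$, and let $F_t$ be $H$ with $H[R_t]$ replaced by zero. Then $|R_t|\le1/t$ and $\lambda_1(F_t)\ge-424\,\sigma(t)/t$.*

Proof. If $\eta(U_t)\le\sigma(t)$, then $U_t$ misses $R_t$. Thus $e^{-t|R_t|}\ge1/2$, which proves the first claim.

The entries of $F=F_t$ have magnitude at most $\sigma(t)$. The case $\sigma(t)=0$ is trivial, so scale to $\sigma(t)=1$. Let $Fv=-\lambda v$, with $\|v\|=1$ and $\lambda=-\lambda_1(F)\ge0$. Put
$$T=R_t\cup\{i:v_i^2>t/100\},\qquad a=\|v_T\|_1.$$
Then $a^2\le|T|\le101/t$.

Let $y_i=v_i/t$ for $i\in U_t\setminus T$ and $y_i=0$ otherwise, and let $\zeta=y+v_T-v$. The $\zeta_i$ are independent, vanish on $T$, and have mean zero and variance at most $v_i^2/t$. Since $F$ has zero diagonal,
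$$\mathbb E(v^T\zeta)^2\le1/100,\qquad\mathbb E(\zeta^TF\zeta)^2\le2/t^2,\qquad\mathbb E\|y\|^2\le1/t.$$
By Markov's inequality, the conditions
$$|v^T\zeta|\le1/4,\qquad|\zeta^TF\zeta|\le4/t,\qquad\|y\|^2\le6/t$$
fail with total probability at most $0.16+1/8+1/6<1/2$. Fix an outcome for which all three hold and $\eta(U_t)\le1$.

For $i\in T$, the vector $z=y+a\,\mathrm{sign}(v_i)e_i$ is supported on $U_t\cup\{i\}$ and involves at most one index of $R_t$. Hence $z^TFz=z^THz\ge-\|z\|^2\ge-107/t$. Average over $i$ with weights $|v_i|/a$, or take $z=y$ if $a=0$. This gives
$$-\frac{107}t\le y^TFy+2y^TFv_T=-\lambda(1+2v^T\zeta)+\zeta^TF\zeta-v_T^TFv_T\le-\frac\lambda2+\frac{105}t.\qquad\square$$

The exponent $1/3$ enters in the next lemma, whose second half follows the usual approach to norms of random submatrices [13]. We use this consequence of the matrix Chernoff inequality [14, Theorem 1.1]. If $Y_i$ are independent positive semidefinite matrices of order at most $n$ with $\|Y_i\|\le R$, then with probability at least $1-n^{-7}$,
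$$\Big\|\sum Y_i\Big\|\le8\Big(\Big\|\sum\mathbb EY_i\Big\|+R\ln n\Big).\tag{5.4}$$

**Lemma 5.6** *Let $F$ be a fixed symmetric matrix of order at most $n$ with zero diagonal. Suppose $|F_{ij}|\le\min\{b_i,b_j\}$ and $F\succeq-mI$, where $b_i,m>0$. Then, with an absolute constant $C$ and probability $1-O(n^{-4})$,*
$$F+Cn^{1/3}\ln n\ \mathrm{diag}(\max\{b_i,mu_i\})\succeq0.$$

Proof. Put $\nu=n^{1/3}$ and $\ell=\ln n$. Let $F_+$ and $F_-$ be the positive and negative parts of $F$. Their diagonals are equal, and hence at most $m$. Also $(F^2)_{ii}\le nb_i^2$.

Let $G$ be the part of $F$ belonging to eigenvalues above $\nu m$. Then $G\preceq F_+$ and $G\preceq F^2/(\nu m)$. Likewise, $(F-G)^2$ is bounded by both $F^2$ and $\nu m(F_++F_-)$. Bounding each minimum by a geometric mean gives
$$G_{ii}\le\min\{m,\ nb_i^2/(\nu m)\}\le\nu b_i,\qquad((F-G)^2)_{ii}\le\min\{nb_i^2,\ 2\nu m^2\}\le2\nu^2mb_i.$$
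Let $B$ be the off-diagonal part of $F-G$. Then $F\succeq B-\nu\,\mathrm{diag}(b_i)$, and
$$\|B\|\le2\nu m,\qquad\|Be_i\|^2\le2\nu^2mb_i,\qquad B_{ij}^2\le4\nu^2b_ib_j.$$

Let $X=\mathrm{diag}(x_i)$, with $x_i=\max\{b_i,mu_i,mn^{-5}\}^{-1/2}$. The $x_i$ are independent, $x_i^2\le1/b_i$, and $\mathbb Ex_i^2\le(1+5\ell)/m$. All $u_i$ exceed $n^{-5}$ with probability at least $1-n^{-4}$. It therefore suffices to show that $\|XBX\|=O(\nu\ell)$ with probability $1-O(n^{-4})$.

Fix disjoint index sets $U,V$, and let $Z=B[U,V]X[V]$, with rows $z_i^T$. Apply (5.4) in three ways.

1. In $ZZ^T=\sum_{j\in V}x_j^2B[U,j]B[U,j]^T$, the terms have norm at most $2\nu^2m$ and the mean has norm $O(\ell\nu^2m)$. So $\|Z\|^2=O(\ell\nu^2m)$.
2. In $\|z_i\|^2=\sum_{j\in V}x_j^2B_{ij}^2$, the terms are at most $4\nu^2b_i$ and the mean is $O(\ell\nu^2b_i)$. So $\|z_i\|^2=O(\ell\nu^2b_i)$ for each $i\in U$.
3. Condition on an $X[V]$ for which these bounds hold. In $\sum_{i\in U}x_i^2z_iz_i^T$, the terms have norm $O(\ell\nu^2)$ and the mean has norm $O(\ell^2\nu^2)$. So $\|X[U]Z\|=O(\nu\ell)$.

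The total failure probability is $O(n^{-6})$.

Finally, label the indices by distinct nonzero vectors of $\mathbb F_2^k$, where $n<2^k\le2n$. Each linear functional splits them into the set $U$ where it equals 1 and the set $V$ where it equals 0. Each pair $(i,j)$ with $i\ne j$ lies in $U\times V$ for exactly a quarter of the functionals. Thus $XBX$ is four times the average of $2^k$ blocks of the kind just bounded, padded with zeros. A union bound completes the proof. □

It remains to split $H$ into $O(\log n)$ pieces to which Lemma 5.6 applies, however widely its entries vary in size.

**Lemma 5.7** *There is an absolute constant $C_0\ge1$ such that, with probability $1-O(n^{-3})$,*
$$H+C_0n^{1/3}\ln^3n\ \mathrm{diag}(s_i)\succeq0.$$

Proof. Let $\mathcal T=\{2^{-a}:a=0,\dots,\lceil\log_2(2n)\rceil\}$. Let $t_1<\dots<t_K=1$ be those $t\in\mathcal T$ such that $\sigma(t)/t\le\sigma(t')/t'$ for every larger $t'\in\mathcal T$. Put $m_k=\sigma(t_k)/t_k$.

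At $t=\min\mathcal T$ the sample is empty with probability at least $1/2$, so $t_1=\min\mathcal T$ and $m_1=0$. By construction the $m_k$ are nondecreasing. Moreover, $\sigma(t)\ge tm_k$ whenever $t\in\mathcal T$ and $t>t_{k-1}$.

Let $r=\lceil4\log_2n\rceil$. The union of $r$ independent copies of $U_t$ is a sample of density at most $rt$. Hence, with probability $1-O(n^{-4}\log n)$, we have $\eta(U_{rt})\ge\sigma(t)$ for every $t\in\mathcal T$ with $rt\le1$. Put $v_i=u_i/(2r)$. On this event, for $k\ge2$,
$$v_i\ge t_{k-1}\quad\Longrightarrow\quad s_i\ge v_im_k.\tag{5.5}$$
Indeed, the power of two $t\in(v_i,2v_i]$ lies in $\mathcal T$, exceeds $t_{k-1}$, and satisfies $rt\le u_i$. So $s_i\ge\sigma(t)\ge tm_k$.

Now consider the thresholds
$$0=t_1m_1\le t_1m_2\le t_2m_2\le t_2m_3\le\dots\le t_Km_K=\eta.$$
Split $H$ into fewer than $2K$ nonrandom pieces by assigning $H_{ij}$ to the interval that contains $\min\{\xi_i,\xi_j\}$. The nonzero pieces are of two kinds.

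*The interval $(t_{k-1}m_k,\,t_km_k]$.* This piece is the principal submatrix of $F_{t_k}$ on $\{i:\xi_i>t_{k-1}m_k\}$. By Lemma 5.5, Lemma 5.6 applies with $b_i=\xi_i$ and $m=424m_k$. For these indices $v_im_k\le s_i$. This is (5.5) when $v_i\ge t_{k-1}$, and otherwise $v_im_k<\xi_i\le s_i$. Thus $\max\{b_i,mu_i\}\le848rs_i$.

*The interval $(t_{k-1}m_{k-1},\,t_{k-1}m_k]$.* Put $t=t_{k-1}$. This piece is supported on $R_t$, which has at most $1/t$ elements. Divide its $(i,j)$ entry by $\sqrt{c_ic_j}$, where $c_i=\min\{\xi_i,tm_k\}$. The resulting entries have magnitude at most 1, so Lemma 5.6 applies with $b_i=1$ and $m=1/t$. After the scaling is undone, the weights are $c_i\max\{1,u_i/t\}$. These are at most $2rs_i$, by $c_i\le\xi_i\le s_i$ and, when $v_i\ge t$, by (5.5).

Each piece is therefore made semidefinite by adding $O(n^{1/3}\log^2n)\,\mathrm{diag}(s_i)$. Summing over the $O(\log n)$ pieces and adding the failure probabilities proves the lemma. □

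**Theorem 5.8** *Algorithm 4.3 always completes, and $\mathbb E\|E\|=O(n^{1/3}\log^3n)\,\omega(A)$.*

Proof. Number the indices in pivot order, let $D=\mathrm{diag}(s_j)$, and let $\rho\ge2$ have its initial value. On the event of Lemma 5.7, the matrix $W=A+\gamma I+\rho D$ satisfies $W\succeq(\rho/2)D\succeq D$. Its pivots are therefore positive. With $U=\{1,\dots,j\}$ and $i>j$, its factor satisfies
$$\sum_{k\le j}L_{ik}^2=A[i,U]\,W[U]^{-1}A[U,i]\le\sum_{k\le j}A_{ik}^2/s_k\le ns_j.$$
So the fallback is not used, and $\|E\|\le(1+2\rho)\omega$.

Suppose instead that the fallback begins at step $j$. The accepted columns subtract from the trailing block of $A$ a semidefinite matrix of trace at most $n^2s_j$, which is offset by adding $n^2D$. Adding $\gamma I+nD$ makes the trailing block itself strictly diagonally dominant with positive diagonal, because $\xi_i\le s_i$. The factorization thus completes with $\|E\|=O(n^2)\omega$. This case has probability $O(n^{-3})$. □

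## 6 Lower Bounds on $\|E\|$

Theorem 3.1 matches Theorem 5.1. To match Theorem 5.3, we use a chain of blocks whose scale grows by a factor of 4 at each link. The chain is long enough that the shift needed by the first block is negligible at the scale of the last. By then the method can no longer apply it.

**Theorem 6.1** *Let $N=\lceil\log_4w\rceil$ and $m=\min\{\lfloor(w+1)/3\rfloor,\lfloor n/(N+1)\rfloor\}$. Every column method, deterministic or random, that uses a prescribed order and is not given $\xi$ has ratio at least*
$$\frac m{20N(N+1)}=\Omega(\min\{w/\log^2w,\ n/\log^3w\}).$$

Proof. Take consecutive groups $G_0,\dots,G_N$ of $m\ge1$ indices each. Put $f_g(x)=2^g\sum_{i\in G_g}x_i$, and define quadratic forms
$$Q_g=\sum_{h=0}^g(f_h-f_{h+1})^2\quad(g<N),\qquad Q_N=Q_{N-1}-\frac{f_N^2}{2N}.$$
Let $A^{(g)}$ be the matrix of $Q_g$ with its diagonal set to zero. Each row has at most $3m-1\le w$ nonzeros. Since $Q_N-Q_g$ involves only $f_{g+1},\dots,f_N$, the matrices $A^{(g)}$ and $A^{(N)}$ agree in all columns of $G_0,\dots,G_g$.

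For $g<N$, the form $Q_g$ is nonnegative and its diagonal lies in $[0,4^{g+1}]$. Thus $\omega(A^{(g)})\le4^{g+1}$.

The same bound holds for $g=N$. Applying the Cauchy-Schwarz inequality to $f_N=f_0+\sum_h(f_{h+1}-f_h)$ gives
$$f_N^2\le2N(f_0^2/N+Q_{N-1}).$$
Hence $Q_N\ge-f_0^2/N\ge-m\|x\|^2$. The diagonal of $Q_N$ lies in $[0,4^N]$, and $m\le w\le4^N$, so $\omega(A^{(N)})\le4^{N+1}$.

Run a method of ratio $\rho$ on $A^{(N)}$. Let $x_g$ equal $2^{-g}/m$ on $G_g$ and zero elsewhere, and let $x=\sum_gx_g$. Every $f_g(x)$ equals 1, so $x^TA^{(N)}x\le Q_N(x)=-1/(2N)$. Consequently
$$\frac1{2N}\le x^TEx=\sum_g(Ex_g)^T\Big(x_g+2\sum_{h>g}x_h\Big)\le\frac4{\sqrt3}\sum_g\|Ex_g\|\,\|x_g\|.$$
The vector $Ex_g$ is fixed once $G_g$ has been processed. It therefore has the same distribution as on input $A^{(g)}$, and $\mathbb E\|Ex_g\|\le\rho4^{g+1}\|x_g\|$. Since $\|x_g\|^2=4^{-g}/m$, taking expectations gives $1/(2N)\le10\rho(N+1)/m$. □

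For random pivoting we need a matrix in which every column resembles a column of $J-I$, up to signs. Taylor's regular two-graphs [12] supply one. For every odd prime power $q$ there is a symmetric matrix $S$ of order $q^3+1$, with zero diagonal and off-diagonal entries $\pm1$, whose eigenvalues are $q^2$ and $-q$.

**Theorem 6.2** *For dense matrices with $n\ge28$, every column method has ratio at least $(n-1)^{1/3}/8$, even with adaptive random pivoting and knowledge of $\xi$.*

Proof. By Bertrand's postulate, choose an odd prime $q$ with $(n-1)^{1/3}/2<q\le(n-1)^{1/3}$. Let $\Delta$ be a diagonal matrix of independent random signs. Consider the inputs $\Delta(J-I)\Delta$ and $\Delta S\Delta$ of order $q^3+1$, padded with zeros. Both have zero diagonal and $\xi=1$. Their values of $\omega$ are 1 and $q$.

Let $j$ be the first pivot outside the padding. It is chosen independently of $\Delta$. Under either input, column $j$ has independent random signs in the other $q^3$ positions of the block. Hence $Ee_j$ has the same distribution under both inputs. If the ratio is $\rho$, the first input shows that $\mathbb E\|Ee_j\|\le\rho$.

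For the second input $A$, put $a=Ae_j$. From $S^2=(q^2-q)S+q^3I$ we obtain $\|a\|^2=q^3$ and $a^TAa=(q^2-q)q^3$. The vector $x=e_j-a/q^2$ then satisfies $x^TAx=-q-1$. Thus
$$q+1\le x^TEx\le(1+2q^{-1/2})\|Ee_j\|+\|E\|/q.$$
Taking expectations gives $q\le3\rho+\rho$. □

In summary, Theorems 5.3 and 6.1 settle the prescribed-order problem without $\xi$, and Theorems 3.1 and 5.1 settle it with $\xi$. Theorems 5.8 and 6.2 determine the exponent for random pivoting. The Gerschgorin rule is within logarithmic factors of the best that is possible with neither $\xi$ nor pivoting. Either $\xi$ or a random order permits an improvement by a power of $n$.

These are worst-case results, and we report no computational tests. The constants in Algorithms 4.2 and 4.3 are too large for practical use. The overheads in Theorem 5.1 and Corollary 5.4 can be made $o(n^3)$ at the optimal ratios, but they exceed the $O(n^2)$ of SE99. We claim no small overhead for Algorithm 4.3, and we have not analyzed rounding errors or the conditioning of $A+E$. The logarithmic gap for random pivoting remains open. So does the case of deterministic pivoting without $\xi$, where our results place the best ratio between the orders $\sqrt n$ and $n/\log^3n$.
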